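# Limits of Tree Separation with Persistent Laplacian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent Laplacian spectra can separate tree point clouds that persistent Betti numbers cannot. We study how far this separation extends when trees have edge lengths. We construct two rooted trees on 19 vertices, with edge lengths $1$ and $\ell\ge4$, that can be exchanged inside any weighted tree without changing any persistent Laplacian spectrum, in any degree or at any scale pair. Consequently, if lengths are drawn independently from a law with two atoms in ratio at least four, almost every labelled tree shares all these spectra with exponentially many non-isomorphic trees. We then allow arbitrary invariants that examine $r$ levels of the Vietoris–Rips filtration at a time. The persistent Laplacian has $r=2$. We prove that the least $r$ for which such invariants determine every weighted tree on $m$ vertices has exact order $\sqrt m$. The lower bound holds with all lengths arbitrarily close to one. The upper bound holds for every finite tree metric. Finally, we give a change of tree law that one large point cloud reveals, although every detector based on persistent Laplacian spectra has worst-case delay at least its average run length.

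## 1 Introduction

A sequential detector can respond only to changes that affect its input. When observations are replaced by features, the attainable delay depends on what those features discard. If the feature stream has the same law in both states, no calibration or choice of stopping rule can help.

The persistent Laplacian (PL) was introduced to retain more of a filtration than its homology (Wang et al., 2020; Mémoli et al., 2022). Nie and Yue (2026) use its spectra in an online detector called PL-CUSUM. Their Proposition 1 supports this choice with point clouds built from trees with unit edge lengths. All trees of a given order have the same persistent Betti vectors. Trees with different sums of squared degrees have different PL spectra. That argument uses one scale and degree zero. It leaves open how much more can be obtained from all scale pairs, from all degrees, or from stronger invariants of the same filtration.

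We answer these questions for trees with edge lengths. Theorem 1 gives a local replacement, using only two lengths, that preserves every PL spectrum. Theorem 2 shows that this replacement produces exponentially many cospectral trees from a typical tree, provided the length law has two atoms in ratio at least four. Theorem 3 shows that changing the operator does not remove the obstruction. Invariants that examine at most $\sqrt{m/32}$ scales at a time cannot determine all weighted trees on $m$ vertices, even when the lengths are arbitrarily close to one. In contrast, $150\sqrt m$ scales at a time always suffice. Two corollaries give the consequences for detection delay and for delay-embedded streams. We do not settle whether PL spectra determine trees whose lengths are exactly one.

## 2 Related Work

***Cospectral trees.*** Schwenk (1973) proved that almost every tree shares its adjacency spectrum with another tree. His method exchanges two rooted subtrees, and we follow this strategy in Theorem 2. McKay (1977) treated further matrices. His results imply the same conclusion for the graph Laplacian, which is the operator used in the proposition of Nie and Yue. Matsen and Evans (2012) obtained related results for binary trees. These works concern particular matrices attached to a tree. They do not cover the operators at all scale pairs and degrees of a filtration.

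***Inverse questions for filtrations.*** Lim (2020) exhibits non-isomorphic graphs with equal Hodge spectra in every degree. The closest precedent for Theorem 3 is Remark 8 of De Gregorio et al. (2020). It gives two non-isometric four-point spaces whose Vietoris–Rips complexes are isomorphic at each single scale. Those spaces are not tree metrics. They also have equal PL spectra, because their filtrations are isomorphic from the first scale at which the graph contains a cycle. Thus, the existence of isolated cospectral clouds is not new. We know of no earlier replacement that preserves all PL spectra in every host tree, and of no earlier sharp bound on the number of scales needed for tree metrics.

***Sources of the techniques.*** Our recursive construction adapts the balanced commutators used in picture-hanging puzzles (Demaine et al., 2014). The same recursion gives parity formulas of quadratic size, which are optimal by Khrapchenko (1971). Our upper bound is an analogue of that optimality statement, with a different proof. Asking when agreement on small subtuples forces full agreement is the relational complexity problem for permutation groups (Cherlin et al., 1996). The example in Remark 2 uses the twisting idea of Cai et al. (1992). Gromov products and the halving step in Appendix C are standard tools.

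## 3 Method

### 3.1 Weighted Trees and Point-Cloud Representation

A *weighted tree* $T$ is a finite tree with positive edge lengths $\ell_e$. Isomorphisms must preserve lengths. Let $d_T$ be the path metric on its vertices. This metric determines $T$, since the edges are the pairs with no third vertex between them. A *tree metric* is the restriction of some $d_T$ to a set of vertices.

Suppose that $T$ has $m$ vertices. Fix a root and an orthonormal basis $(\xi_e)$ of $\mathbb R^{m-1}$ indexed by the edges. Let $y_v$ be the sum of $\sqrt{\ell_e}\,\xi_e$ over the path from the root to $v$. The cloud $Y_T=\{y_v\}$ satisfies
$$\|y_u-y_v\|_2^2=d_T(u,v).$$
For unit lengths, this is the representation of Nie and Yue.

We index scales by squared Euclidean distance. For $t>0$, the complex $\mathrm{VR}_t(T)$ consists of the vertex sets of $d_T$-diameter at most $t$.

### 3.2 PL Features and $r$-Scale Features

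Let $C_q^t$ be the real chain space of $\mathrm{VR}_t(T)$, with its oriented simplices as an orthonormal basis. Let $\partial_q^t$ be the boundary map, with $\partial_0^t=0$. For $0<a\le b$, restrict $\partial_{q+1}^b$ to the chains whose boundary lies in $C_q^a$, and call the restriction $\delta$. The persistent Laplacian on $C_q^a$ is
$$\mathcal L_q^{a,b}=\delta\delta^*+(\partial_q^a)^*\partial_q^a .$$
Its nullity is the persistent Betti number (Mémoli et al., 2022). For $q=0$, it is the graph Laplacian of $\mathrm{VR}_b(T)$.

Two weighted trees are *PL-cospectral* if these operators have the same eigenvalues, with multiplicity, for all $q\ge0$ and $0<a\le b$. Such trees have identical PL-CUSUM features for every scale grid and all truncation levels.

Two finite metric spaces *agree on* a set $S$ of scales if one bijection $\varphi$ between them satisfies
$$d(u,v)\le t\iff d(\varphi u,\varphi v)\le t\qquad\text{for all }u,v\text{ and all }t\in S.$$
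An *$r$-scale feature* is a collection of quantities, each invariant under agreement on some set of at most $r$ scales. The collection may be infinite, and different quantities may use different sets. The collection of all PL spectra is a two-scale feature.

### 3.3 Forks and Commutators

For rooted weighted trees, let $A\vee B$ be obtained by identifying the roots. Let ${\uparrow}A$ be obtained by joining a new root to the old one by a unit edge.

A *switch* is a pair $A=(A^0,A^1)$ of non-isomorphic rooted weighted trees on the same vertex set, with the same root. To *flip* a copy of $A$ is to pass from $H\vee A^e$ to $H\vee A^{1-e}$, where $H$ is the rest of the tree.

The *fork* $F_\ell$ is a switch on five vertices. Its root $o$ is joined to $u$ and $u'$ by unit edges. Two leaves $v$ and $v'$ are attached by edges of length $\ell$. The leaf $v$ is attached to $u$. The leaf $v'$ is attached to $u$ in state $0$ and to $u'$ in state $1$.

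A flip preserves all distances to $o$. In any host tree, it changes only three distances:

| | $d(u,v')$ | $d(u',v')$ | $d(v,v')$ |
|---|---|---|---|
| state $0$ | $\ell$ | $\ell+2$ | $2\ell$ |
| state $1$ | $\ell+2$ | $\ell$ | $2\ell+2$ |

Hence it leaves $\mathrm{VR}_t$ unchanged unless $t$ belongs to
$$J_\ell=[\ell,\ell+2)\cup[2\ell,2\ell+2).\tag{1}$$

The *commutator* of two switches is
$$[A,B]^e={\uparrow}(A^0\vee B^e)\ \vee\ {\uparrow}(A^1\vee B^{1-e}),\qquad e\in\{0,1\}.$$
Set $[A_1]=A_1$. If $s\ge2$ is a power of two, let $[A_1,\dots,A_s]$ be the commutator of $[A_1,\dots,A_{s/2}]$ and $[A_{s/2+1},\dots,A_s]$.

## 4 Theory

### 4.1 Spectral Invariance on Weighted Trees

Let $R_\ell=[F_1,F_\ell]$. Each state has 19 vertices. The root has two children, and each child carries one short fork and one long fork. In $R_\ell^0$, the two forks at a child have equal states. In $R_\ell^1$, they have opposite states.

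**Theorem 1.** *Let $\ell\ge4$. The rooted trees $R_\ell^0$ and $R_\ell^1$ are not isomorphic. For every rooted weighted tree $H$, the trees $H\vee R_\ell^0$ and $H\vee R_\ell^1$ are PL-cospectral.*

Let $\pi$ be a probability law on $(0,\infty)$. Let $\mathbf T_m$ be a uniform labelled tree on $m$ vertices, with independent edge lengths of law $\pi$.

**Theorem 2.** *(1) Suppose that $\pi$ has two atoms whose ratio is at least $4$. There is $c>0$ such that, with probability tending to one, $\mathbf T_m$ is PL-cospectral with at least $e^{cm}$ pairwise non-isomorphic weighted trees.*

*(2) Suppose that every positive integer is an atom of $\pi$, and fix $r$. There is $c>0$ such that, with probability tending to one, at least $e^{cm}$ pairwise non-isomorphic weighted trees agree with $\mathbf T_m$ on every set of at most $r$ scales.*

Both theorems are proved in Appendix B.

**Remark 1.** Some assumption on atoms is necessary. If $\pi$ has none, the edge lengths are almost surely linearly independent over $\mathbb Q$. The traces of $\mathcal L_0^{t,t}$ give the multiset of distances. Any tree with this multiset also has independent lengths, since its $m-1$ lengths span the same rational space. In both trees, the edge lengths are the distances that are not sums of two distances. Two edges meet exactly when their lengths sum to a distance. These data determine the weighted tree.

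### 4.2 Bounds on the Number of Scales

A tree with unit lengths is determined by the single complex $\mathrm{VR}_1$. The next theorem shows that an arbitrarily small perturbation of the lengths can raise the number of scales needed to order $\sqrt m$. No choice of lengths raises it beyond that order.

**Theorem 3.** *Let $m\ge8$.*

*(1) For every $\epsilon>0$, there are two non-isomorphic weighted trees on $m$ vertices, with all lengths in $[1,1+\epsilon]$, that agree on every set of at most $\sqrt{m/32}$ scales.*

*(2) If two tree metrics on $m$ points agree on every set of at most $150\sqrt m$ scales, then they are isometric.*

*Consequently, the least $r$ for which some $r$-scale feature determines all weighted trees on $m$ vertices satisfies*
$$\sqrt{m/32}<r\le150\sqrt m .$$

Part (1) is proved in Appendix B and part (2) in Appendix C. For $m\ge128$, the trees in part (1) are PL-cospectral. They also share every other invariant of an inclusion $\mathrm{VR}_a\subseteq\mathrm{VR}_b$.

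**Remark 2.** Part (2) fails for general point clouds. Take points $(i,x)$ with $x=\pm1$ and $i\in\{1,\dots,n\}$ read cyclically, where $n\ge3$. Choose signs $\sigma_i$. Let the distance from $(i,x)$ to $(i+1,y)$ be $1+(2i-1)\eta$ if $xy=\sigma_i$, and $1+2i\eta$ otherwise. Let all other distances be $1$. For small $\eta>0$, this perturbed regular simplex is Euclidean.

Swapping the two points at one index reverses two consecutive signs. The pairs with odd multiples of $\eta$ form two cycles if $\prod_i\sigma_i=1$, and one cycle otherwise. Hence there are exactly two isometry classes. Any $n-1$ scales miss some interval $[1+(2i-1)\eta,1+2i\eta)$, so they do not register a change of $\sigma_i$. Thus, clouds of $2n$ points can require $n$ scales.

### 4.3 Detection Bounds

For a stopping time $\tau$, write $\mathrm{ARL}_0(\tau)=\mathbb E_\infty\tau$ for its average run length without a change. The delay of Lorden (1971) is
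$$\bar d(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu\bigl[(\tau-\nu+1)_+\mid\mathscr F_{\nu-1}\bigr],$$
where $\nu$ is the change point and $\mathscr F_n$ is the information in the first $n$ windows.

Suppose that $\pi$ has atoms at $1$ and at some $\ell\ge4$, and let $m\ge39$. A *limb* is a component left by deleting one edge, rooted at the endpoint of that edge. Distinct 19-vertex limbs are disjoint. Let $\mathbf T_m^\flat$ be obtained from $\mathbf T_m$ by flipping every limb isomorphic to $R_\ell^1$.

**Corollary 1.** *Let the window clouds be independent, distributed as $Y_{\mathbf T_m}$ before the change and as $Y_{\mathbf T_m^\flat}$ after it. Every stopping time based on the PL spectra of the windows satisfies*
$$\bar d(\tau)\ge\mathrm{ARL}_0(\tau).$$
*There is a stopping time based on the isometry classes of the windows with $\bar d(\tau)=1$ and $\mathrm{ARL}_0(\tau)\to\infty$ as $m\to\infty$.*

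The second corollary concerns raw observations, delay coordinates, and possibly overlapping windows.

**Corollary 2.** *For all positive integers $K$ and $L$, there are two finitely supported laws on $\mathbb R^d$, with $d<32K^2L^2$, that have the following properties. No isometry carries one law to the other. Independent observations from either law yield identically distributed sequences of window filtrations, for every window length, every stride, every delay dimension at most $L$, and every grid of at most $K$ scales.*

The proofs are in Appendix B. In both corollaries, the ridge-whitened separation of Nie and Yue is zero for every configuration covered by the statement.

## 5 Discussion

The delay bounds for PL-CUSUM assume positive separation of the feature means. Our results show that geometric distinctness does not guarantee this assumption, even for weighted trees and untruncated spectra. An invariant that is complete on weighted trees must relate order $\sqrt m$ filtration levels at once. Computing more invariants of pairs of levels cannot achieve this.

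Several limitations remain. First, we do not know whether two non-isomorphic trees with unit lengths can be PL-cospectral. Theorem 2(1) also leaves open length laws whose atoms all have ratio below four. Second, the constants in Theorem 3 are not optimized. Finally, Corollary 2 compares two stationary regimes and makes no claim about windows that straddle a change.

## References

Aldous, D. (1991). Asymptotic fringe distributions for general families of random trees. *Ann. Appl. Probab.* 1, 228–266.

Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 389–410.

Cherlin, G., Martin, G. and Saracino, D. (1996). Arities of permutation groups: wreath products and $k$-sets. *J. Combin. Theory Ser. A* 74, 249–286.

De Gregorio, A., Fugacci, U., Mémoli, F. and Vaccarino, F. (2020). On the notion of weak isometry for finite metric spaces. arXiv:2005.03109.

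Demaine, E., Demaine, M., Minsky, Y., Mitchell, J., Rivest, R. and Pătraşcu, M. (2014). Picture-hanging puzzles. *Theory Comput. Syst.* 54, 531–550.

Janson, S. (2012). Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation. *Probab. Surv.* 9, 103–252.

Khrapchenko, V. M. (1971). Complexity of the realization of a linear function in the class of Π-circuits. *Math. Notes* 9, 21–23.

Lim, L.-H. (2020). Hodge Laplacians on graphs. *SIAM Rev.* 62, 685–715.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

Matsen, F. A. and Evans, S. N. (2012). Ubiquity of synonymity: almost all large binary trees are not uniquely identified by their spectra or their immanantal polynomials. *Algorithms Mol. Biol.* 7, 14.

McKay, B. D. (1977). On the spectral characterisation of trees. *Ars Combin.* 3, 219–232.

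Mémoli, F., Wan, Z. and Wang, Y. (2022). Persistent Laplacians: properties, algorithms and implications. *SIAM J. Math. Data Sci.* 4, 858–884.

Nie, S. and Yue, Y. (2026). Online change-point detection with persistent Laplacian features. arXiv:2607.08635.

Schwenk, A. J. (1973). Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 275–307. Academic Press.

Wang, R., Nguyen, D. D. and Wei, G.-W. (2020). Persistent spectral graph. *Int. J. Numer. Methods Biomed. Eng.* 36, e3376.

## Appendix A. Auxiliary Theoretical Results

**Lemma 1.** *Let $A_1,\dots,A_s$ be switches, where $s$ is a power of two. Then $R=[A_1,\dots,A_s]$ is a switch. For each $i$, flipping all copies of $A_i$ used in the construction turns $R^e$ into a rooted tree isomorphic to $R^{1-e}$. If every $A_i$ has one edge, then $R^e$ has $(5s^2+1)/3$ vertices.*

***Proof.*** A rooted tree is determined by the multiset of branches at its root, so $\vee$ is cancellative. An isomorphism $[A,B]^0\cong[A,B]^1$ would identify $A^0\vee B^0$ with $A^0\vee B^1$ or with $A^1\vee B^0$. Cancellation excludes both cases.

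Interchanging $A^0$ and $A^1$ in the definition of $[A,B]^e$ gives $[A,B]^{1-e}$. So does interchanging $B^0$ and $B^1$. The first two claims follow by induction.

If $E_s$ is the number of edges, then $E_1=1$ and $E_{2s}=4E_s+2$. Hence $E_s=(5s^2-2)/3$. ∎

**Lemma 2.** *Let $T=H\vee F_\ell^e$, where $\ell\ge2$ and every edge of $H$ at the root has length at least $1$. If $q\ge1$ and $a<\ell$, then $\mathcal L_q^{a,b}$ does not depend on $e$, for any $b\ge a$.*

***Proof.*** By (1), $\mathrm{VR}_a$ does not depend on $e$. The vertices $v$ and $v'$ are isolated in it. It remains to compare $\delta\delta^*$. For $z\in C_q^a$, set
$$N(z)=\min\{\|c\|^2:c\in C_{q+1}^b,\ \partial c=z\},$$
with $\min\varnothing=\infty$. The range of $\delta\delta^*$ is $\{N<\infty\}$. On this range, $N$ is the quadratic form of its inverse. Thus, it suffices to show that $N$ does not depend on $e$.

***The case $b<\ell+2$.*** The only possible neighbours of $v$ in $\mathrm{VR}_b$ are its parent and $o$. Hence $v$ lies in at most one triangle and in no higher simplex. Suppose that $\partial c=z$. If $q=1$, the coefficient of that triangle in $c$ equals, up to sign, the coefficient of the edge $ov$ in $z$. This coefficient is zero. Therefore, for every $q\ge1$, the chain $c$ avoids $v$. It avoids $v'$ for the same reason. The complex on the remaining vertices does not depend on $e$.

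***The case $b\ge\ell+2$.*** Both $v$ and $v'$ are adjacent to $u$ and $u'$, and they are equidistant from each vertex of $H$. The transposition of $v$ and $v'$ is therefore an automorphism of $\mathrm{VR}_b$ in both states. The two complexes differ only in simplices containing both vertices.

The transposition fixes $z$. A minimizer in the definition of $N(z)$ is unique, so it is fixed as well. An oriented simplex containing both $v$ and $v'$ is sent to its negative, and hence has coefficient zero in the minimizer. In either state, the minimizer thus lies in the common subcomplex. ∎

For the next lemma, root $\mathbf T_m$ at vertex $1$. The *fringe subtree* at a vertex consists of that vertex and its descendants. We use the following fringe limit theorem (Aldous, 1991; Janson, 2012). For each unweighted rooted tree $U$ on $k$ vertices, the proportion of vertices whose fringe subtree has shape $U$ converges in probability to $e^{-k}/|\operatorname{Aut}U|$. These limits form the law of the Poisson$(1)$ Galton–Watson tree.

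**Lemma 3.** *Let $R$ be a switch. Suppose that $1$ and all edge lengths of $R^0$ and $R^1$ are atoms of $\pi$. There is $c>0$ such that, with probability tending to one, flips of copies of $R$ turn $\mathbf T_m$ into at least $e^{cm}$ pairwise non-isomorphic trees.*

***Proof.*** Let $R$ have $n$ vertices, and let $p$ be the smallest mass of these atoms.

***Chains.*** Define $C(e_1)=R^{e_1}$ and
$$C(e_1,\dots,e_j)=R^{e_1}\vee{\uparrow}C(e_2,\dots,e_j).$$
Call these $2^j$ trees *$j$-chains*. Each has $jn$ vertices. For $j\ge2$, the branch ${\uparrow}C(e_2,\dots,e_j)$ is the unique largest branch at the root. By induction, the $j$-chains are pairwise non-isomorphic.

Let $N$ be the number of fringe subtrees of $\mathbf T_m$ that are $j$-chains. Fringe subtrees of equal size are disjoint, so their edge lengths are independent given the unweighted tree. Each vertex of a chain has at most $n$ children, so its shape has at most $n^{jn}$ automorphisms. The fringe limit theorem and the law of large numbers give, for each fixed $j$,
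$$\mathbb P(N\ge\theta^jm)\to1,\qquad\theta=\bigl(p/(2en)\bigr)^n.$$

***Repeated isomorphism classes.*** Flips give $2^{jN}$ assignments of states to these chains. In every resulting tree, the fringe $j$-chains have the same $N$ roots. Let $T_0$ be the union of the paths from vertex $1$ to these roots. A rooted isomorphism between two resulting trees restricts to an automorphism of $T_0$. This automorphism and the first assignment determine the second assignment. Hence each rooted isomorphism class arises at most $|\operatorname{Aut}T_0|$ times.

For each vertex $v$ with children in $T_0$, let $d_v$ be their number. Then $\sum_v(d_v-1)=N-1$. Put $D=2^{j-1}$. Since $d!\le D^{d-1}$ for $1\le d\le D$,
$$|\operatorname{Aut}T_0|\le\prod_vd_v!\le D^Ne^{Q},\qquad Q=\sum_{v:\ \deg v>D}(\deg v)^2,$$
where degrees are taken in $\mathbf T_m$.

By the Prüfer code, $\deg v-1$ is binomial with parameters $m-2$ and $1/m$. Its third moment is bounded. Together with the fringe limit theorem, this gives
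$$\frac Qm\to\sum_{d>D}\frac{d^2}{e\,(d-1)!}\qquad\text{in probability}.$$
The limit decays faster than every power of $D$. Fix $j$ so that it is less than $\theta^j/2$.

An unrooted class contains at most $m$ rooted classes. With probability tending to one, the number of unrooted classes is therefore at least
$$m^{-1}2^Ne^{-Q}\ge m^{-1}\exp\{(\log2-\tfrac12)\theta^jm\}.$$
This proves the lemma. ∎

**Lemma 4.** *Let $s\ge2$ be a power of two, and let $m\ge2s^2$, $L\ge1$ and $\epsilon>0$. There are non-isomorphic weighted trees $T^0,T^1$ on $m$ vertices, with lengths in $[1,1+\epsilon]$, that have the following property. For every set $S$ of scales with $2L|S|<s$, some bijection $\varphi$ satisfies*
$$\sum_{j=1}^Ld_{T^0}(u_j,v_j)\le t\iff\sum_{j=1}^Ld_{T^1}(\varphi u_j,\varphi v_j)\le t$$
*for all vertices $u_j,v_j$ and all $t\in S$.*

***Proof.*** Put $M=2L+1$, and choose $\eta>0$ with $\eta M^{s+2}\le\min\{\epsilon,1\}$. Let $A_i^e$ be a single edge of length $1+\eta(M^i+e)$, and let $R=[A_1,\dots,A_s]$.

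By Lemma 1, $R^e$ has fewer than $2s^2$ vertices. Form $T^e$ by attaching leaves to its root, by edges of length $1+\eta M^{s+1}$, until there are $m$ vertices. These edges identify the root. Hence $T^0\not\cong T^1$.

Every non-unit edge ends at a leaf, so a path contains at most two such edges. A sum of $L$ distances therefore has the form
$$k+\eta\Bigl(n_0+\sum_{i=1}^{s+1}n_iM^i\Bigr),\qquad 0\le n_0\le2L,\qquad\sum_{i=1}^{s+1}n_i\le2L.$$
Here, $k$ counts all edges traversed. For $i\ge1$, $n_i$ counts the traversed edges of index $i$, where the added edges have index $s+1$. The number $n_0$ counts traversed switch edges in state $1$.

For fixed $(k,n_1,\dots,n_{s+1})$, letting $n_0$ range over $[0,2L]$ gives an interval. These intervals are pairwise disjoint, by uniqueness of base-$M$ expansions and the choice of $\eta$. Each $t\in S$ lies in at most one of them. That interval has $n_i>0$ for at most $2L$ indices $i\ge1$. Hence some $i\in\{1,\dots,s\}$ has $n_i=0$ in every interval that meets $S$.

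Flip all copies of $A_i$. By Lemma 1, this turns $T^0$ into a copy of $T^1$. A sum changes only if $n_i>0$. It then stays in its interval, which contains no element of $S$. ∎

## Appendix B. Proofs of the Main Results

***Proof of Theorem 1.*** Lemma 1 gives $R_\ell^0\not\cong R_\ell^1$. It also gives two ways to turn $H\vee R_\ell^0$ into a copy of $H\vee R_\ell^1$. We may flip both short forks or both long forks. We choose between them according to $(q,a,b)$. Note that $J_1=[1,4)$ and $J_\ell\subseteq[4,\infty)$.

If $q=0$, the operator depends only on $\mathrm{VR}_b$. The scale $b$ lies outside one of $J_1$ and $J_\ell$, and we flip the corresponding forks.

If $q\ge1$ and $a\ge4$, flipping the short forks changes neither $\mathrm{VR}_a$ nor $\mathrm{VR}_b$.

If $q\ge1$ and $a<4$, then $a<\ell$. All edges at the roots of the long forks have unit length. By Lemma 2, flipping these forks one after the other leaves $\mathcal L_q^{a,b}$ unchanged. ∎

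***Proof of Theorem 2.*** For part (1), rescale the two atoms to $1$ and $\ell\ge4$. Apply Lemma 3 to $R_\ell$. Each flip preserves all PL spectra by Theorem 1.

For part (2), take a power of two $s>r$ and put $\ell_i=4i-2$. The sets
$$J_{\ell_i}=[4i-2,4i)\cup[8i-4,8i-2),\qquad i=1,\dots,s,$$
are pairwise disjoint. A set $S$ of at most $r$ scales therefore misses some $J_{\ell_i}$.

Let $R=[F_{\ell_1},\dots,F_{\ell_s}]$. By Lemma 1, a flip of $R$ in any host can be performed, up to isomorphism, by flipping only copies of $F_{\ell_i}$. By (1), the two trees agree on $S$. Agreement on $S$ is transitive, so Lemma 3 completes the proof. ∎

***Proof of Theorem 3(1).*** Let $s$ be the largest power of two with $2s^2\le m$. Then $s\ge2$ and $s/2>\sqrt{m/32}$. Apply Lemma 4 with $L=1$. ∎

***Proof of Corollary 1.*** By Theorem 1, $\mathbf T_m$ and $\mathbf T_m^\flat$ are PL-cospectral. The stream of spectra has the same law for $\nu=1$ and $\nu=\infty$. Hence $\bar d(\tau)\ge\mathbb E_1\tau=\mathbb E_\infty\tau$.

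For the second claim, stop at the first window whose tree has no limb isomorphic to $R_\ell^1$. Every 19-vertex limb of $\mathbf T_m^\flat$ is either a flipped limb or is disjoint from all flipped limbs and unchanged. Thus, every post-change window triggers the alarm. Before the change, the alarm probability per window tends to zero, by the fringe limit theorem and independence of the lengths. The average run length is the reciprocal of this probability. ∎

***Proof of Corollary 2.*** Choose a power of two $s$ with $2KL<s\le4KL$. Apply Lemma 4 with $m=2s^2$. Take the uniform laws on $Y_{T^0}$ and $Y_{T^1}$ in $\mathbb R^{m-1}$. Their supports are not isometric.

Given the grid $S$, couple the two streams by applying $\varphi$ to every observation. A squared distance between delay vectors is a sum of at most $L$ tree distances. Shorter sums are covered by taking $u_j=v_j$ in the lemma. The coupled streams therefore have the same complex in every window and at every scale in $S$. ∎

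## Appendix C. The Upper Bound on the Number of Scales

Let $X$ and $Y$ be non-isometric tree metrics on $m$ points. We construct a set of at most $150\sqrt m$ scales on which they do not agree. A first group of scales records relations that occur often. A recursion then handles the remaining relations, each of which matters in fewer than $\sqrt m$ places.

If the diameters differ, one scale suffices. Assume that both equal $\Delta$.

***Depths and clusters.*** Choose two points of $X$ at distance $\Delta$. Root the ambient tree at the midpoint $o$ of their path, and call $h(u)=d(o,u)$ the *depth* of $u$. The path from any $u\in X$ to one of the two chosen points passes through $o$. Hence $h(u)\le\Delta/2$, and
$$\max_{v\in X}d(u,v)=h(u)+\Delta/2.\tag{2}$$
Set
$$u\wedge v=\tfrac12\{h(u)+h(v)-d(u,v)\}\quad(u\ne v),\qquad u\wedge u=\infty .$$
For $u\ne v$, this is the length shared by the paths from $o$ to $u$ and to $v$. Make the same definitions in $Y$.

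A *level* is a value of $\wedge$ on $X$ or $Y$. The smallest level is $0$ and the largest is $\infty$. For each level $z$, the relation $u\wedge v\ge z$ is an equivalence relation on each space. Its classes are the *$z$-clusters*. Write $[u]_z$ for the class of $u$.

Two $z$-clusters have the same *type* if a bijection between them preserves $h$ and $\wedge$. The $0$-clusters are $X$ and $Y$. Their types differ, since $h$ and $\wedge$ determine $d$.

***Links.*** A *link* is a triple $\lambda=(z,g,g')$ consisting of a level and two depths. It *joins* an ordered pair $(u,v)$ in one space if
$$h(u)=g,\qquad h(v)=g',\qquad u\wedge v\ge z.$$
A bijection $\varphi:X\to Y$ *preserves* $\lambda$ if $(u,v)$ is joined exactly when $(\varphi u,\varphi v)$ is joined. Preserving $(z,g,g)$ includes preserving the set of points of depth $g$, because $u\wedge u=\infty$.

Preservation of one link can be forced by five scales. By (2), the scale $g+\Delta/2$ and a slightly smaller scale identify the points of depth $g$. Two more scales identify those of depth $g'$. For distinct points of these depths, $u\wedge v\ge z$ means $d(u,v)\le g+g'-2z$. This requires one further scale, or none if the right side is not positive.

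It therefore suffices to find at most $30\sqrt m$ links that no bijection preserves simultaneously.

***Base links.*** Start with the edgeless graph on $X\sqcup Y$, and process the levels in decreasing order. At level $z$, look for a link of level $z$ whose joined pairs would reduce the number of components by at least $\sqrt m$. Add such links until none remains. Call the resulting set of links $\mathcal B$. Since there are $2m$ points,
$$|\mathcal B|\le2\sqrt m.\tag{3}$$

Let $G_z$ be the graph formed by the links in $\mathcal B$ of level at least $z$. Each of its components lies in one $z$-cluster. For $\lambda=(z,g,g')$, call a $z$-cluster *$\lambda$-split* if it contains points of depths $g$ and $g'$ in different components of $G_z$. Adding $\lambda$ to $G_z$ would merge components in every such cluster. Hence
$$\text{fewer than }\sqrt m\text{ clusters are }\lambda\text{-split}.\tag{4}$$

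For a $z$-cluster $C$ and a link $\lambda$ of level at least $z$, let $n_\lambda(C)$ count the $\lambda$-split clusters contained in $C$. This number depends only on the type of $C$. Call $C$ *intact* if all these numbers vanish.

***Probes.*** Let $p$ be a real function on the types of $z$-clusters. We call $p$ a *probe of cost at most $c$* if there are a depth $g$, called its *anchor*, and a set $\mathcal E$ of at most $c$ links such that:

- $(z,g,g)\in\mathcal E$;
- $p$ vanishes on clusters with no point of depth $g$;
- every bijection $\varphi:X\to Y$ preserving $\mathcal B\cup\mathcal E$ satisfies $p([u]_z)=p([\varphi u]_z)$ for all $u\in X$ of depth $g$.

**Lemma 5.** *(a) Let $p$ be a probe at level $z'\ge z$. Summing $p$ over the $z'$-clusters inside each $z$-cluster gives a probe at level $z$. The cost increases by at most one.*

*(b) Let $p,p'$ be probes at level $z$, with costs at most $c,c'$, and let $x\in\mathbb R$. Then $p\,\mathbf 1\{p'=x\}$ is a probe of cost at most $c+c'+1$.*

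*(c) If $\lambda$ has level at least $z$, then $n_\lambda$ is a probe at level $z$ of cost at most $3$.*

*(d) For every intact type $C$ at level $z$, some probe of cost at most $1$ equals one on $C$ and zero on all other intact types.*

***Proof.*** (a) Keep the anchor $g$ and add $(z,g,g)$. Then $\varphi$ maps the depth-$g$ points of $[u]_z$ onto those of $[\varphi u]_z$. It respects their partition into $z'$-clusters and the values of $p$ on those clusters. All other $z'$-clusters contribute zero.

(b) Let the anchors be $g$ and $g'$. Keep $g$, take both sets of links, and add $(z,g,g')$. If $[u]_z$ contains a point $v$ of depth $g'$, then $\varphi v\in[\varphi u]_z$. Hence $p'$ has the same value on the two clusters. If $[u]_z$ contains no such point, neither does $[\varphi u]_z$, and both values are zero.

(c) Write $\lambda=(z',g,g')$, and use the links $\lambda$ and $(z',g,g)$. For $u$ of depth $g$, the map $\varphi$ carries the points of depths $g$ and $g'$ in $[u]_{z'}$ onto those in $[\varphi u]_{z'}$. It also preserves $G_{z'}$. Thus, the indicator of being $\lambda$-split is a probe of cost at most $2$. Apply (a).

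(d) Choose a depth $g$ that occurs in $C$. Equip sets of points with the joining relations of the links in $\mathcal B$ of level at least $z$. Let $p(D)=1$ if $D$ has a point of depth $g$ whose $G_z$-component is isomorphic to $C$ with these relations. Let $p(D)=0$ otherwise. This is a probe with the single link $(z,g,g)$.

If $D$ is intact, its $z'$-clusters are exactly its $G_{z'}$-components, for every $z'\ge z$. In particular, $p(C)=1$. Now suppose that $D$ is intact and $p(D)=1$. The isomorphism is then defined on all of $D$. It preserves the clusters at every level $z'\ge z$, and hence preserves $\wedge$. If $|D|\ge2$, each point belongs to a joined pair, so its depth is preserved as well. If $|D|=1$, both clusters are single points of depth $g$. In either case, $D$ has type $C$. ∎

For an integer-valued function $\sigma$ on the types of $z$-clusters, set
$$\langle\sigma,p\rangle=\sum_C\sigma(C)p(C),\qquad\|\sigma\|=\max_\lambda\,\langle|\sigma|,n_\lambda\rangle,$$
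where $\lambda$ ranges over the links of level at least $z$.

For $z'\ge z$, define $\sigma^{z'}$ by replacing each cluster with its $z'$-subclusters and adding the signed multiplicities of equal types. The counts $n_\lambda$ of level at least $z'$ are additive under this replacement. Hence $\|\sigma^{z'}\|\le\|\sigma\|$.

**Lemma 6.** *Put $f(w)=28w-20\sqrt w$. If $\sigma\ne0$, $w\ge1$ and $\|\sigma\|\le w$, then some probe $p$ of cost at most $f(w)-2$ satisfies $\langle\sigma,p\rangle\ne0$.*

***Proof.*** We use induction on $\lfloor\log_2w\rfloor$. The induction hypothesis will be needed only when $w\ge2$. Since $x-\log_2x\ge3/4$ for $x>0$,
$$6+4\log_2w\le8\sqrt w\le f(w)\qquad(w\ge1).\tag{5}$$

***Passing to the last nonzero level.*** Replace $\sigma$ by $\sigma^{z'}$ for the largest $z'$ with $\sigma^{z'}\ne0$. By Lemma 5(a), returning to the original level costs one link, which we include in the totals below. We may thus assume that $\sigma^{z'}=0$ for all $z'>z$.

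If $\|\sigma\|=0$, every type in the support is intact. Lemma 5(d) then gives total cost at most $2$. Assume from now on that $\|\sigma\|>0$. In particular, $z<\infty$.

***Equalizing the counts.*** Choose $\lambda_0$ such that $n_{\lambda_0}$ is positive somewhere on the support of $\sigma$. Let $\mathcal U$ be the set of types in the support on which it is positive. Then $|\mathcal U|\le w$. Start with the probe $p_0=n_{\lambda_0}$.

Whenever some $n_\lambda$ is not constant on $\mathcal U$, replace $\mathcal U$ by its smallest nonempty subset of the form $\mathcal U\cap\{n_\lambda=x\}$. At the same time, multiply $p_0$ by $\mathbf 1\{n_\lambda=x\}$. Each step at least halves $|\mathcal U|$ and adds at most $4$ to the cost.

At the end, every $n_\lambda$ is constant on $\mathcal U$. The probe $p_0$ has cost at most $3+4\log_2w$. On the support of $\sigma$, it is a positive multiple of $\mathbf 1_{\mathcal U}$. If $\sum_{C\in\mathcal U}\sigma(C)\ne0$, then (5) completes the proof.

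Otherwise, the positive and negative parts of $\sigma$ have the same mass $k\ge1$ on $\mathcal U$. Since the counts are constant there,
$$2k\,n_\lambda(C)\le w\qquad\text{for all }\lambda\text{ and all }C\in\mathcal U.\tag{6}$$
Taking $\lambda=\lambda_0$ gives $2k\le w$.

***Smaller instances.*** Fix $C\in\mathcal U$ with $\sigma(C)>0$. There are at most $k$ types $D\in\mathcal U$ with $\sigma(D)<0$. Let $z^+$ be the next level after $z$, and for each such $D$ put
$$\sigma_D=(\mathbf 1_C-\mathbf 1_D)^{z^+}.$$
Points in different $z^+$-subclusters of a $z$-cluster satisfy $u\wedge v=z$. The multiset of subcluster types therefore determines the type of the cluster. Hence $\sigma_D\ne0$.

We bound $\|\sigma_D\|$ in two ways. First, (6) gives $\|\sigma_D\|\le w/k$. Second, since $\sigma^{z^+}=0$, the positive and negative parts of $\sigma$ satisfy
$$(\sigma_+)^{z^+}=(\sigma_-)^{z^+}=\tfrac12|\sigma|^{z^+}.$$
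Both $(\mathbf 1_C)^{z^+}$ and $(\mathbf 1_D)^{z^+}$ lie between zero and this function. So does the absolute value of their difference. Hence $\|\sigma_D\|\le w/2$.

Put $\kappa=\max\{k,2\}$. Then $\|\sigma_D\|\le w/\kappa$ and $1\le w/\kappa\le w/2$. The induction hypothesis and Lemma 5(a) give a probe $p_D$ at level $z$, of cost at most $f(w/\kappa)-1$, with $p_D(C)\ne p_D(D)$.

***Combining the probes.*** By Lemma 5(b),
$$p=p_0\prod_D\mathbf 1\{p_D=p_D(C)\}$$
is a probe. It is nonnegative, is positive at $C$, and vanishes wherever $\sigma<0$. Thus, $\langle\sigma,p\rangle>0$. The total cost is at most
$$\begin{aligned}
4+4\log_2w+\kappa f(w/\kappa)
&=4+4\log_2w+28w-20\sqrt{\kappa w}\\
&\le f(w)+4+4\log_2w-20(\sqrt2-1)\sqrt w\\
&\le f(w)-2.
\end{aligned}$$
The last step uses (5) and $20(\sqrt2-1)>8$. ∎

***Proof of Theorem 3(2).*** Apply Lemma 6 at level $0$ to $\sigma=\mathbf 1_X-\mathbf 1_Y$. By (4), we may take $w=\sqrt m$. We obtain a probe $p$ with $p(X)\ne p(Y)$ and a link set $\mathcal E$ of size at most $28\sqrt m$.

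Suppose that a bijection preserves $\mathcal B\cup\mathcal E$. One of the two values of $p$ is nonzero, so one space has a point at the anchor depth. The bijection preserves that depth, so both spaces have such a point. The definition of a probe then gives $p(X)=p(Y)$, a contradiction.

By (3), $\mathcal B\cup\mathcal E$ contains at most $30\sqrt m$ links. Each requires at most five scales. Hence $X$ and $Y$ fail to agree on a set of at most $150\sqrt m$ scales.

For the final assertion of the theorem, take the feature that lists the agreement class on every set of at most $150\sqrt m$ scales. It determines every weighted tree on $m$ vertices. By part (1), no $r$-scale feature with $r\le\sqrt{m/32}$ does so. ∎
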